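# List Update with Prediction and No Paid Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Azar, Lewkowicz and Suriyanarayana gave a randomized List Update algorithm whose cost is at most $1+\epsilon$ times that of a predicted list and at most $O(1/\epsilon^2)$ times the optimum. This bound assumes that the prediction makes only free swaps, yet the algorithm itself makes paid ones. We ask whether it has to.

We show that paid swaps can be avoided, at a price. We give a deterministic $(1+\epsilon)$-smooth and $O(1/\epsilon^2)$-robust algorithm that only moves the requested element forward, and prove it optimal among such algorithms up to a factor $O(\log^2(1/\epsilon))$. With randomization, the optimal robustness is $\tilde\Theta(\epsilon^{-1/2})$ when the predicted list is fixed, and lies between $\Omega(\epsilon^{-5/4})$ and $\tilde O(\epsilon^{-3/2})$ in general. It follows that paid swaps improve the robustness of randomized algorithms exponentially, and that they are worth more than randomization.

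## Introduction

In the **List Update** problem, requests to the elements of a list arrive online, and a request costs the current position of its element. The element may then be moved forward at no charge (*free swaps*). Any other exchange of two neighbors costs 1 (a *paid swap*). We call an algorithm **free** if it makes no paid swaps. The classical online algorithms, including Move to Front ($MTF$), BIT, TIMESTAMP and COMB, are all free.

Azar, Lewkowicz, and Suriyanarayana (2025), henceforth ALS, supply the algorithm with a prediction $PRED$, a second list that serves the same requests. They distinguish between predictions that make paid swaps and predictions that do not, and note that natural ones, such as frequency count and exponential decay, are free. Their algorithm makes paid swaps in both cases. We apply the distinction to the algorithm:

*If the prediction is free, can the algorithm be free as well, and what does this cost?*

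The difficulty is in undoing a decision. A robust algorithm must sometimes promote an element against the prediction. If the prediction later proves right, paid swaps simply return the element to its place. A free algorithm must instead have the other elements jump over it, in the order in which they happen to be requested. These jumps create new disagreements with the prediction.

### The Model and the Measures

All lists start in the order $1,\dots,n$. Throughout, $PRED$ is free. On each request the algorithm pays for the access, sees the move of $PRED$, and makes its own move. An *input* consists of the requests and the moves of $PRED$, and is fixed independently of the algorithm's coins. The optimum $OPT$ may make paid swaps.

**Definition 0.1** (ALS). An algorithm $ALG$ is *$\beta$-smooth* if $\mathbb E[ALG]\le\beta\cdot PRED$, and *$R$-robust* if $\mathbb E[ALG]\le R\cdot OPT$, for every $n$ and every input.

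A prediction is *fixed* if it never moves an element.

### Our Results

The table gives our bounds on the robustness of $(1+\epsilon)$-smooth algorithms.

| | Free: lower bound | Free: upper bound | With paid swaps |
|---|---|---|---|
| Deterministic | $\Omega(\epsilon^{-2}/\log^2\frac1\epsilon)$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-1})$ |
| Randomized, fixed prediction | $\Omega(\epsilon^{-1/2})$ | $O(\epsilon^{-1/2}\log\frac1\epsilon)$ | $O(\log\frac1\epsilon)$ |
| Randomized | $\Omega(\epsilon^{-5/4})$ | $O(\epsilon^{-3/2}\log\frac1\epsilon)$ | $O(\log\frac1\epsilon)$ |

Our contribution is the two columns on free algorithms. The last column is a short by-product (Corollary 0.13), included as a benchmark.

- The $O(1/\epsilon^2)$ guarantee of ALS needs neither randomness nor paid swaps. With randomness, a free algorithm improves on it.
- Paid swaps give randomized algorithms an exponential advantage, even when the prediction is fixed.
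- For small $\epsilon$, a deterministic algorithm with paid swaps is more robust than every randomized free algorithm.

The first two rows determine the exponent of $\epsilon$. We do not determine it in the third.

### Previous Work

Sleator and Tarjan (1985) proved that $MTF\le 2\cdot OPT$ when both start from the same list. Reingold and Westbrook (1996) showed that the offline optimum needs paid swaps. López-Ortiz, Renault, and Rosén (2015) proved that the worst-case ratio between the best free offline solution and $OPT$ is at least $12/11$. Hence a free algorithm cannot have smoothness close to 1 against a prediction that makes paid swaps, which is why our prediction is free. Those separations are offline. We know of no earlier result in this cost model in which an online algorithm needs paid swaps although its prediction makes none.

The closest work is ALS. Besides their upper bounds, they prove a lower bound of $\Omega(1/\epsilon)$ for deterministic algorithms and, in the model where position $i$ costs $i-1$, of $\Omega(\log(1/\epsilon))$ for randomized ones. Angelopoulos et al. (2020) study List Update with untrusted advice bits, and their algorithm also resets its list by paid swaps. General methods for combining online algorithms (Blum and Burch 2000; Christianson, Shen, and Wierman 2023) switch between the states of those algorithms, which a free algorithm cannot do.

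We borrow several ideas. Inversion potentials, partial moves to the front, and the adversary that requests the last element are classical tools for this problem. Our invariant relaxes the first invariant of ALS. The switching distribution in Lemma 0.12 is of the kind used for randomized ski rental (Karlin et al. 1994). Elizalde and Winkler (2009) found a Tower of Hanoi pattern in a sorting process related to that of Lemma 0.18.

## Preliminaries

We write $f\prec e$ if $f$ precedes $e$ in $PRED$'s list. The words *ahead* and *behind* refer to $ALG$'s list unless stated otherwise. A moving element *overtakes* the elements it passes. A pair is *inverted* if the two lists order it differently. An element is *touched* from the moment it is first requested. For a request, $x$, $y$ and $z$ denote the costs of $ALG$, $PRED$ and a simulated $MTF$.

In the upper bounds we assume $1/\epsilon=16^s$ for an integer $s\ge1$ and prove smoothness $1+O(\epsilon)$. Rescaling $\epsilon$ gives the stated results.

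A request belongs to *phase* $j$ if the total cost of $MTF$, including this request, lies in $(4^{j-1},4^j]$. The *budget* of the phase is $W=4^j$. The end of a phase is detected when the next request arrives. Since $MTF\le 2\cdot OPT$, the budgets sum to at most $11\cdot OPT$.

**Lemma 0.2.** *Let $Q$ be the set of elements touched by the end of a phase with budget $W$. Up to that time, the following hold for all free algorithms.*

1. *$\sum_{e\in Q}e\le W$, and hence $|Q|^2\le 2W$.*
2. *Any set of requests to distinct elements costs at most $2W$.*
3. *The lists of any two free algorithms order at most $W$ pairs differently.*
4. *If a request leaves $e$ in position $x'$, the next request to $e$ has $x\le x'+z-1$.*

*Proof.* The first request to $e$ costs $MTF$ at least $e$, which gives (1). The position of $e$ is at most $e+|\{f\in Q:f>e\}|$, which gives (2). If two lists order a pair differently, its larger element is touched, which gives (3). For (4), exactly $z-1$ other elements are requested in between, and each overtakes $e$ at most once. □

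**Lemma 0.3.** *Fix a time and a set $U$ of elements. Call an overtaking of $f\in U$ early if $f$ has not been requested since that time. In any set of later requests, a free algorithm makes at most $\epsilon\sum x+|U|^2/\epsilon$ early overtakings, where the sum is over these requests.*

*Proof.* A request with $x\ge|U|/\epsilon$ makes at most $|U|\le\epsilon x$ of them. In any other request, an overtaken element is in a position below $|U|/\epsilon$, and its position grows by one. Its position cannot decrease until it is requested. □

We also give each element a *label* $c(e)$, initially $e$. When $PRED$ moves $e$ to directly in front of $f$, we set $c(e):=c(f)$. Labels never increase over time and are nondecreasing along $PRED$'s list. The elements $1,\dots,c(e)-1$ have smaller labels than $e$, so $c(e)$ is at most the position of $e$ in $PRED$. An untouched element $f$ is last in $PRED$ among those with label $f$. Thus, for untouched $f\neq e$, we have $f\prec e$ if and only if $f<c(e)$.

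## The Deterministic Algorithm

When the prediction performs badly, the algorithm promotes requested elements by a distance that grows in stages. The savings of each stage pay for repairing the next. Afterwards it repairs only the parts of the list in which many promoted elements have gathered.

### The Algorithm and the Invariant

**Definition 0.4.** The *invariant* holds for a request to $e$ if, after both lists have moved, at most $5\epsilon\, c(e)$ elements $f\succ e$ are ahead of $e$.

**Stages.** In a phase with budget $W$, let $L=\sqrt{W/\epsilon}$, so that $|Q|\le L$. Requests are *trusting* until $PRED$ has paid at least $W/\epsilon^2$ in the phase. The remaining requests are *distrusting* and form stages $i=s,s-1,\dots,0$. Stage $i\ge1$ ends once $PRED$ has paid at least $2^{12-i}W/\epsilon^2$ in it, and stage 0 lasts to the end of the phase. The phase may end at any point of this schedule. It is *bad* if it contains a distrusting request.

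In stage $i$ we let $h=L/16^i$. This is an integer. Indeed, a phase has at most $W$ requests, each costing at most $2W$, so a bad phase has $W\ge 1/(2\epsilon^2)$. The power of two $L$ is then at least $16^s$.

**The order.** Each distrusting request forms an *epoch*, and so does each maximal run of trusting requests. Every element has a key $\lambda(e)$, initially $e$, and a stamp, initially 0. The list is sorted by increasing key, then by decreasing stamp, then by $\prec$.

**Targets.** The algorithm stores a family $\mathcal I$ of integer intervals, initially empty. Let
$$\phi(c)=\min\big(\{c\}\cup\{\min I: c\in I\in\mathcal I\}\big).$$
During a stage, let $\psi(c)$ be the largest $u$ such that $[u,\min(c,L))$ contains $h$ untouched elements, or 1 if there is no such $u$. Both functions are nondecreasing in $c$. The function $\phi$ never increases over time, and $\psi$ never increases within a phase.

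**Algorithm 1**

Upon a request for $e$:

1. Access $e$, observe $PRED$'s move, and update $c(e)$.
2. Let $u=\phi(c(e))$. **If** the request is distrusting, **then** set $u:=\min\{u,\psi(c(e))\}$.
3. Set $\lambda(e):=\min\{\lambda(e),u\}$, stamp $e$ with the number of the current epoch, and move $e$ to its sorted place.

At the end of a bad phase, with the value $h$ of its last request:

4. Split $\{1,\dots,L\}$ into consecutive nonempty segments $S_1,\dots,S_k$. Each contains exactly $h$ untouched elements, except that $S_k$ may contain fewer.
5. Call $a$ *heavy* if $a\le2$, or $a=k$, or more than $\epsilon((a-2)h)^2/L$ touched elements have their label in $S_a$.
6. For each heavy $a$, add $I_a=S_{a-1}\cup S_a$ to $\mathcal I$, where $S_0=\emptyset$.

Line 3 can only move $e$ forward, and it preserves the order of the other elements. Hence the algorithm is free.

**Lemma 0.5.** *The invariant holds for every request.*

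*Proof.* Let $c=c(e)$, and let $f\succ e$ be ahead of $e$. Since $e$ wins a tie with $f$, we have $\lambda(f)<u\le\phi(c)\le c$. When $\lambda(f)$ received its value, $f$ had a label $c'\ge c$. By monotonicity, this value is not the initial one, a value of $\phi$, or a value of $\psi$ from the current phase. So it is a value $\psi(c')$ from an earlier bad phase. We count the elements $f$ according to the parameter $L$ of that phase.

Consider first the phases with $L<c$. All their elements $f$ satisfy $f\ge c$ and are touched by the end of the latest such phase. By Lemma 0.2(1) for that phase, there are at most $\epsilon L^2/c\le\epsilon c$ of them.

Now fix a phase with $L\ge c$. Let $v\in[c,c']$ be the label of $f$ at its end, let $\bar\psi$ be its final function $\psi$, and let $S_a$ contain $\min(v,L)$. Then
$$\min I_a\le\bar\psi(v)\le\lambda(f)<\phi(c)\le c\le\min(v,L).$$
Thus $c\in I_a$. Also $a$ is not heavy, since otherwise $\phi(c)\le\min I_a$. In particular $a\neq k$, so $v\in S_a$, and $c>(a-2)h$. This index therefore accounts for at most $\epsilon c^2/L$ elements. At most two indices have $c\in I_a$. The values $L\ge c$ of different phases are distinct powers of two, so the total is at most $4\epsilon c$. □

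### Smoothness and Robustness Analysis

**Theorem 0.6.** *Algorithm 1 is $(1+55\epsilon)$-smooth and $O(1/\epsilon^2)$-robust.*

We first bound the number of stored intervals, and then the costs of the two kinds of requests.

**Lemma 0.7.** *A bad phase whose last request is in stage $i$ stores at most $5\cdot8^i$ intervals.*

*Proof.* Suppose that $q$ indices with $2<a<k$ are heavy. An element with its label in $S_a$ exceeds $(a-2)h$. So each such index contributes at least $\epsilon((a-2)h)^3/L$ to $\sum_{e\in Q}e\le\epsilon L^2$. Hence $q^4/4\le\sum_{b=1}^q b^3\le(L/h)^3$, which gives $q\le\sqrt2\cdot8^i$. At most three other indices are heavy. □

**Lemma 0.8.** *Let $X$ and $Y$ be the costs of $ALG$ and $PRED$ on the trusting requests. Writing $i$ for the last stage of a bad phase,*
$$X\le(1+8\epsilon)Y+\sum_{\text{bad phases}}\Big(\frac{6W}{\epsilon}+\frac{40\,W}{32^{i}\epsilon^2}\Big).$$

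*Proof.* Let $\Phi$ be the number of inverted pairs, and consider a trusting request to $e$. Before it, let $l$ count the elements $f\succ e$ ahead of $e$, and let $g$ count the elements $f\prec e$ behind $e$. Let $l'$ and $g'$ be these counts afterwards. Let $w$ count the elements that $e$ overtakes and that satisfy $f\prec e$ after $PRED$'s move. Then $x=y+l-g$ and $g'\le g+w$. By the invariant,
$$x+\Delta\Phi=y+l'+g'-2g\le(1+5\epsilon)y+w.$$
The first trusting epoch starts with $\Phi=0$. Every other one starts just after a bad phase, with $\Phi\le W$.

To bound $\sum w$, consider an element $f$ counted in $w$.

- *$f$ was requested earlier in this epoch.* This is impossible. We have $\lambda(f)\le\phi(c(f))\le\phi(c(e))$, and $\lambda(f)$ is at most the old key of $e$. Moreover, $f$ wins a tie with $e$.
- *$f$ is touched but was not requested in this epoch.* Apply Lemma 0.3 with $U$ the set $Q$ of the preceding bad phase. This gives $\epsilon X$ overall, plus $2W/\epsilon$ per bad phase.
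- *$f$ is untouched.* Then the key of $e$ dropped from above $f$ to at most $f$, so $\phi(c(e))\le f<c(e)$. All such $f$ lie in one stored interval attaining $\phi(c(e))$, and we assign the request to that interval. Apply Lemma 0.3 to each interval, with $U$ the at most $2h$ elements that were untouched in it when it was stored. By Lemma 0.7 this gives $\epsilon X$ overall, plus $5\cdot8^i\cdot4h^2/\epsilon=20W/(32^i\epsilon^2)$ per bad phase.

Therefore $(1-2\epsilon)X\le(1+5\epsilon)Y+\sum\big(3W/\epsilon+20W/(32^i\epsilon^2)\big)$. The claim follows since $\epsilon\le1/16$. □

**Lemma 0.9.** *If $PRED$ pays $Y_i$ in stage $i$, then $ALG$ pays at most $(1+5\epsilon-\frac12 16^{-i})Y_i+3W$ in it. In stage 0 it pays at most $3W$.*

*Proof.* Suppose a request of stage $i$ leaves $e$ in position $x'$ of $ALG$ and position $y'$ of $PRED$. If $\psi(c(e))=1$, as always happens in stage 0, then $x'=1$.

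Otherwise, let $b$ be the number of untouched elements in $[L,c(e))$. At least $h+b$ untouched elements $f\prec e$ are now behind $e$. Also $y'\le|Q|+L+b\le2L+b$, so $h+b\ge\frac{h}{2L}y'$. Together with the invariant, in both cases
$$x'-1\le\big(1+5\epsilon-\tfrac12 16^{-i}\big)y'.$$
The next request to $e$ has $y\ge y'$ and $x\le x'-1+z$. The terms $z$ sum to at most $W$, and the first requests to the elements in the stage cost at most $2W$ in total. □

*Proof of Theorem 0.6.* Add Lemmas 0.8 and 0.9, and consider a bad phase with last stage $i$. The terms $3W$ sum to at most $3(s+1)W\le W/\epsilon$. If $i<s$, then stage $i+1$ was completed, and it saves at least
$$\tfrac12 16^{-i-1}\cdot2^{11-i}\,\frac{W}{\epsilon^2}=\frac{64\,W}{32^i\epsilon^2}.$$
This covers the last term of Lemma 0.8. If $i=s$, that term is at most $40W/\epsilon$. So the phase contributes an overhead of at most $47W/\epsilon$, while $PRED$ pays at least $W/\epsilon^2$ in it. This proves smoothness.

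Outside stage 0, $PRED$ pays $O(W/\epsilon^2)$ per phase, since one request costs at most $2W$. The same two lemmas give $ALG=O(\sum W/\epsilon^2)=O(OPT/\epsilon^2)$. □

## The Randomized Algorithms

**Theorem 0.10.** *There is a randomized free algorithm that is $(1+\epsilon)$-smooth and $O(\epsilon^{-3/2}\log\frac1\epsilon)$-robust. For fixed predictions, there is one that is $(1+\epsilon)$-smooth and $O(\epsilon^{-1/2}\log\frac1\epsilon)$-robust.*

### Reduction to Following the Prediction

**Definition 0.11.** A *follower with overhead $K$* is an online procedure that can be started at the end of any phase, from any list that a free algorithm could hold at that time. If the phase has budget $W$ and $PRED$ pays $Y$ on a continuation of the input, the follower's expected cost on that continuation is at most $(1+O(\epsilon))Y+KW$.

**Lemma 0.12.** *A follower with overhead $K\ge1$ yields a $(1+O(\epsilon))$-smooth and $O(K\log\frac1\epsilon)$-robust algorithm. A deterministic follower also yields a deterministic $(1+O(\epsilon))$-smooth and $O(K/\epsilon)$-robust algorithm. Both algorithms are free if the follower is.*

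*Proof.* Start by copying $PRED$. In each phase let $\Lambda=(K+5)W$, and draw an independent integer $\tau\ge1$ with
$$\Pr[\tau\le a]=P(a):=\min\{1,\epsilon2^{a-1}\}\qquad(a\ge1).$$
If $PRED$'s cost in the phase reaches $\tau\Lambda$, move every further requested element of the phase to the front, and start a new follower when the phase ends.

By Lemma 0.2, these further requests cost at most $3W$, and $PRED$ pays at most $\tau\Lambda+2W$ before them. Let $Y$ be $PRED$'s cost in the phase. Charge the phase $(\tau+1)\Lambda$ if $\tau\Lambda\le Y$, and $Y$ otherwise. Given the values of $\tau$, the expected total cost is at most $1+O(\epsilon)$ times the total charge.

Every charge is $O(\Lambda\log\frac1\epsilon)$, which proves robustness. For smoothness, let $i=\lfloor Y/\Lambda\rfloor$. If $i=0$, the charge is $Y$. Otherwise its expectation exceeds $Y$ by at most
$$\Lambda\sum_{a=1}^{i}\Pr[\tau=a](a+1-i)=\Lambda\Big(P(i)-\sum_{a=1}^{i-1}P(a)\Big)\le\epsilon\Lambda\le\epsilon Y.$$
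For the deterministic version take $\tau=1/\epsilon$. The charge is then at most $(1+\epsilon)\min\{Y,\Lambda/\epsilon\}$. □

**Corollary 0.13.** *With paid swaps, $(1+\epsilon)$-smoothness is achievable with robustness $O(1/\epsilon)$ deterministically, and $O(\log\frac1\epsilon)$ with randomization.*

*Proof.* The follower sorts its list into $PRED$'s order and then copies $PRED$. The resulting list is again one that a free algorithm could hold. By Lemma 0.2(3), the overhead is 1. □

### Two Free Followers

Both followers divide the elements into *old* ones, which include $Q$, and *new* ones. They maintain a prefix $F$ of the list, initially empty. An old element joins $F$ at its first request after the start. A new element $e$ has a threshold $\theta_e$, uniform in $(0,1]$, and a number $p_e$, initially 0. It belongs to $F$ exactly when $p_e\ge\theta_e$. The number $p_e$ depends only on the input, and it changes only by increasing on a request to $e$.

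The prefix $F$ is kept sorted by $\prec$, and so are the new elements outside $F$ among themselves. This holds at the start because new elements are untouched, and moving the requested element forward maintains it. A request to an element of $F$ has $x\le y$.

The idea is to raise $p_e$ just enough that the gain when $e\in F$ cancels the loss when $e\notin F$.

**Lemma 0.14.** *For fixed predictions there is a free follower with overhead $O(\epsilon^{-1/2})$.*

*Proof.* The old elements are those of $Q$, and the thresholds are independent. Let $L=\sqrt{W/\epsilon}$. Put $p_e=1$ for old $e$, and define
$$\rho_e=\sum_{f<e}(1-p_f),\qquad M_e=\sum_{f>e}p_f,\qquad\delta_e=(1-p_e)M_e-p_e\rho_e.$$
By independence, a request to a new element $e$ has $\mathbb E[x]\le e+\delta_e$. On a request to a new $e\le L$ with $\delta_e>0$, we raise $p_e$ to $M_e/(M_e+\rho_e)$, which makes $\delta_e=0$.

Since $M_e$ only grows and $\rho_e$ only shrinks, $\delta_e\ge0$ always holds for new $e$. For old $e$ we have $-\delta_e=\rho_e<e$. Summing the identity $\rho_fM_{f-1}-\rho_{f+1}M_f=-\delta_f$ over $f\ge e$ gives
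$$\rho_eM_e\le\rho_eM_{e-1}\le\sum_{f\in Q}f\le W.$$
The potential $\Phi=\sum_e p_e\rho_e$ starts at no more than $W$. When $p_e$ rises from $p$ to $p'$, we have $\delta_e=(p'-p)(M_e+\rho_e)$ and $\Delta\Phi=(p'-p)(\rho_e-M_e)$. Also $p'\rho_e^2\le\rho_eM_e\le W$. Hence
$$\delta_e+\Delta\Phi=2(p'-p)\rho_e\le2\sqrt W\int_p^{p'}\frac{dt}{\sqrt t}.$$
So the expected excess over $PRED$ on all new elements $e\le L$ is at most $W+4L\sqrt W$.

A new $e>L$ has $\delta_e=M_e\le W/L\le\epsilon e$. An old element has an excess only at its first request, and this excess is at most $L+|Q|\le2L$. The additive terms total $O(L\sqrt W)=O(W\epsilon^{-1/2})$. □

When the prediction moves, it can insert elements in a way that destroys the bound on $\rho_eM_e$. We therefore use a common threshold.

**Lemma 0.15.** *There is a free follower with overhead $O(\epsilon^{-3/2})$.*

*Proof.* Let $r=\sqrt W\epsilon^{-1/4}$, $m=W/r$ and $k=m/\epsilon$. The old elements are $Q\cup\{1,\dots,r\}$, so there are at most $3r$ of them. All new elements share one threshold. For new $e$, define
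$$G_e(p)=pm+\sum_{f\prec e,\ f\text{ new}}(p-p_f)^+.$$
On a request to $e$, after $PRED$'s move, set $p_e$ to the unique $p'\in[0,1]$ with $G_e(p')=m$.

*The rule is valid.* We show by induction that $G_f(p_f)\le m$ for all new $f$. The move of $e$ in $PRED$ can only lower $G_e$, so $p_e$ does not decrease. Let $f\succ e$ after the move, with $f$ new. Every new predecessor of $e$ was already a predecessor of $f$, so the updated $G_e(p_f)$ is at most the previous $G_f(p_f)\le m$. Therefore
$$p'\ge p_f\quad\text{for all new }f\succ e.\tag{1}$$
Thus $e$ contributes nothing to $G_f(p_f)$. The functions $G_f$ with $f\prec e$ are unchanged, which completes the induction.

A new element with label at most $r$ has been requested since the start. By induction over these requests it has $p_e=1$, because all its new predecessors do. So a new $e\notin F$ has $c(e)>r$. The old elements $f\succ e$ then exceed $r$ and belong to $Q$, so there are at most $m$ of them.

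*Requests to new elements.* Let $\Phi=\sum(p_e-p_f)^+$, summed over new pairs $f\prec e$. This is the expected number of inverted new pairs, and it starts at 0. Before a request to $e$, let $p=p_e$, and let
$$g=\sum_{f\prec e}(p-p_f)^+,\qquad l=\sum_{f\succ e}(p_f-p)^+,$$
with both sums over new $f$. Then $\mathbb E[x]\le y+l-g+(1-p)m$. After the request, $l'=0$ by (1), and $g'=(1-p')m$. Hence
$$\mathbb E[x]+\Delta\Phi-y\le(p'-p)m+2(g'-g).$$

If $e$ was not among the first $k$ new elements of $PRED$, the right side is at most $3m\le3\epsilon y$. Otherwise $g'-g\le(p'-p)k$, so it is at most $3k(p'-p)$. Consider the sum of $p_f$ over the first $k$ new elements of $PRED$. It grows by $p'-p$ in the second case, does not decrease in the first case by (1), and never exceeds $k$. So the second case contributes at most $3k^2=3W\epsilon^{-3/2}$ overall.

*Requests to old elements.* Only the first request to each can cost more than $y$. Their positions at the start sum to at most $W+r^2+3r|Q|=O(r^2)$. By Lemma 0.3, before their first requests they are overtaken at most $\epsilon X+9r^2/\epsilon$ times, where $X$ is the follower's total cost.

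Altogether, $(1-\epsilon)\mathbb E[X]\le(1+3\epsilon)Y+O(W\epsilon^{-3/2})$. □

*Proof of Theorem 0.10.* Apply Lemma 0.12 to the followers of Lemmas 0.14 and 0.15. □

## Lower Bounds

Let $ALG$ be free, $(1+\epsilon)$-smooth and $R$-robust. We take $\epsilon$ sufficiently small, and $n$ large enough for all the requests below. The *slack* of an input is $B=(1+\epsilon)PRED-\mathbb E[ALG]$. Smoothness says that it is never negative.

Let $A$ be a prefix of $PRED$'s list. A *crossing* of $A$ is a pair $(f,e)$ with $f\notin A$ ahead of $e\in A$. A *round* on $A$ requests each element of $A$ once, while $PRED$ stands still. The positions of the elements of $A$ in $ALG$ sum to $\binom{|A|+1}{2}$ plus the number of crossings. Hence, on a round,
$$ALG-PRED=\#\{\text{crossings at its start}\}+\#\{\text{overtakings of elements still to be requested in it}\}.\tag{2}$$

Let $D_k$ be the number of $PRED$'s first $k$ elements that are not among $ALG$'s first $k$. The next lemma shows that a free algorithm must keep $D_k$ small. The prediction can insert many elements between two groups that $ALG$ holds in the wrong order, and $ALG$ then has no correct place for them.

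**Lemma 0.16.** *Suppose an input requests only elements of $\{1,\dots,n_0\}$ and has slack $B$. Then at its end, $\mathbb E[D_k]\le12\sqrt{\epsilon B}+20\epsilon n_0$ for all $k\le n_0$.*

*Proof.* Let $A$ consist of $PRED$'s first $k$ elements. In $ALG$'s list, a set $U$ of $D_k$ elements outside $A$ is ahead of a set $U'$ of $D_k$ elements of $A$. Both sets lie in $\{1,\dots,n_0\}$.

Let $N=n_0+\lceil\sqrt{B/\epsilon}\,\rceil$, and request $n_0+1,\dots,n_0+N$ in this order. Both lists pay the same amount, at most $2N^2$. The prediction places these elements directly after $A$, forming a prefix $A'$.

Since $U$ is still ahead of $U'$, each inserted element is ahead of all of $U'$ or behind all of $U$. So $A$ and $A'$ together have at least $ND_k$ crossings. Run a round on the one with more crossings in expectation. It costs $PRED$ at most $3N^2$. By (2), $N\,\mathbb E[D_k]/2\le B+5\epsilon N^2$. The claim follows from $\sqrt{B/\epsilon}\le N\le2n_0+\sqrt{B/\epsilon}$. □

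### Deterministic Algorithms

**Theorem 0.17.** *If $ALG$ is deterministic, then $R=\Omega(\epsilon^{-2}/\log^2\frac1\epsilon)$.*

The proof rests on the fact that pushing an element backward takes exponential time when every $D_k$ must stay small.

**Lemma 0.18.** *Let $d\ge1$ be an integer. A list of $1,\dots,n_0$ evolves by steps that move its last element forward by zero or more places. Suppose that at all times and for all $k$, at most $d$ of the elements $1,\dots,k$ are behind position $k$. If $a$ has at least $\ell$ elements behind it, then for every integer $i\ge0$, at least $2^i(\ell-2di)$ steps pass before $a$ is last.*

*Proof.* We use induction on $i$. The case $i=0$ is immediate. Let $i\ge1$, and assume $\ell>2di$, as otherwise there is nothing to prove. Let $p$ be the position of $a$, and let $b$ be the element in position $k=p+2d$. Until $b$ is last, none of the $2d+1$ elements from $a$ to $b$ is moved, so they keep their order.

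They start within the first $k$ positions, so at most $d$ of them exceed $k$. Thus at least $d+1$ of them belong to $\{1,\dots,k\}$, and these cannot all be behind position $k$. So when $b$ first becomes last, $a$ is still within the first $k$ positions, with at least $\ell-2d$ elements behind it. Apply the induction hypothesis with $\ell-2d$, first to $b$ and then to $a$. □

*Proof of Theorem 0.17.* Take an integer $r\ge\max\{2R,1/\epsilon\}$. Let $m=\lceil4\epsilon r\rceil\le5\epsilon r$ and $n_0=2r+m\le3r$. Call $2r+1,\dots,n_0$ the *intruders*. In the input that follows, $PRED$ stands still.

Request each intruder until it is ahead of the element $r$. After $t$ such requests, $ALG\ge tr$ and $OPT\le3rm+t$. Robustness forces $t\le6Rm$. So this part ends, with slack at most $36Rmr$, and every intruder then has at least $r$ of the first $n_0$ elements behind it.

Now repeatedly request the element in position $n_0$, until that element is an intruder. Each request lowers the slack by at least $2r+m-(1+\epsilon)2r\ge m/2$. So there are at most $72Rr$ requests, and the slack stays $O(\epsilon Rr^2)$. By Lemma 0.16, throughout this part every $D_k$ is at most some integer $d=O(\epsilon r\sqrt R)$.

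Apply Lemma 0.18 with $\ell=r$ and $i=\lfloor r/(4d)\rfloor$. It gives $2^i r/2\le72Rr$. Hence $1/(\epsilon\sqrt R)=O(\log(2R))$, which is the claimed bound. □

### Randomized Algorithms

**Theorem 0.19.** *Every randomized $ALG$ has $R=\Omega(\epsilon^{-5/4})$. If smoothness and robustness are required only for fixed predictions, then $R=\Omega(\epsilon^{-1/2})$.*

Here the algorithm faces a dilemma. If elements pass the misplaced ones slowly, they pay for them over many rounds. If they pass quickly, they also overtake one another.

**Lemma 0.20.** *Let $\mu$ and $N$ be integers with $16\le\mu\le N\le\mu/(2560\epsilon)$. Consider an input with slack $B$ that ends with $J$ inverted pairs in expectation. Let $A$ be a prefix of $PRED$'s list with $|A|\le4N$. Suppose that with probability at least $1/2$, some $\mu$ elements outside $A$ are all ahead of some $N$ elements of $A$. Then $B+J\ge N^{3/2}\mu^{1/2}/128$.*

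*Proof.* Let $V=N^{3/2}\mu^{1/2}$ and $T=\lceil\sqrt{N/\mu}\,\rceil\le2\sqrt{N/\mu}$. Run $T$ rounds on $A$, each in the reverse of $PRED$'s order. Let $\Delta$ be $ALG-PRED$ on these rounds. By (2), $\Delta\ge0$ always.

Suppose the event of the lemma occurs, and let $b$ be the last of the $\mu$ elements. If at least half of the $N$ elements never overtake $b$, then (2) gives $\Delta\ge T\mu N/2\ge V/2$.

Otherwise, let $a_t$ of them overtake $b$ in round $t$, so that $N/2\le\sum a_t\le N$. Suppose $e\prec f$ overtake $b$ in the same round. Then $f$ is requested first, and the pair is inverted just after that request. Either the pair was inverted before the rounds began, or $f$ overtook $e$ in some round, which is counted in (2). So $\Delta$ plus the initial number of inverted pairs is at least
$$\sum_t\binom{a_t}{2}\ge\frac{N^2}{8T}-\frac N2\ge\frac V{32}.$$

Thus $\mathbb E[\Delta]+J\ge V/64$. The rounds cost $PRED$ at most $10TN^2$, so smoothness gives $\mathbb E[\Delta]\le B+10\epsilon TN^2\le B+V/128$. □

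*Proof of Theorem 0.19.* Let $t=\lceil64R\rceil$, take an integer $\mu\ge t$, and let $N=\lfloor\mu/(2560\epsilon)\rfloor$. Both inputs open in the same way, for an integer $r\ge2\mu$ chosen below. Each of the intruders $2r+1,\dots,2r+2\mu$ is requested $t$ times in a row, while $PRED$ stands still.

After this opening, the slack is $O(R\mu r)$ and $OPT\le2\mu(3r+t)\le8\mu r$. An intruder that ends behind the element $r$ has cost $ALG$ at least $tr$. By robustness, the expected number of such intruders is at most $\mu/8$. So with probability at least $7/8$, at least $\mu$ intruders are ahead of all the elements $r,\dots,2r$.

*Fixed predictions.* Take $r=N$ and $A=\{1,\dots,2N\}$. Every inverted pair contains an intruder, so $J=O(\mu N)$. Lemma 0.20 gives $R\mu N=\Omega(N^{3/2}\mu^{1/2})$, that is, $R=\Omega(\epsilon^{-1/2})$. The prediction has never moved.

*General predictions.* Suppose $R\le\eta\,\epsilon^{-5/4}$ for a small constant $\eta$, and take $r=\lceil\mu\epsilon^{-1/4}\rceil$. After the opening, request the next $2N$ elements after the intruders, in increasing order. The prediction places them directly after $1,\dots,2r$, forming a prefix $A$ of size $2r+2N\le4N$. Both lists pay the same for these requests, so the slack is now
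$$B=O(R\mu r+\epsilon N^2)=O\big((\eta+\sqrt\epsilon)\,\mu^2\epsilon^{-3/2}\big).$$
Apply Lemma 0.16 with $n_0=5N$. For small $\eta$ and $\epsilon$, it gives $\mathbb E[D_k]\le r/8$ for all $k\le5N$. For larger $k$ we have $D_k=0$.

With probability at least $7/8$, we have $D_{2r}\le r$. The element $r$ is then within the first $2r$ positions, since the $r+1$ elements $r,\dots,2r$ are still in their initial order. In that case at least $2N-2r\ge N$ inserted elements are behind it. So the event of Lemma 0.20 has probability at least $3/4$.

The number of inverted pairs of two lists is at most the sum, over all elements, of the distance between the element's two positions (Diaconis and Graham 1977). This sum equals $2\sum_kD_k$, so $J=O(Nr)=O(\mu^2\epsilon^{-5/4})$. But Lemma 0.20 gives $B+J=\Omega(\mu^2\epsilon^{-3/2})$. This is a contradiction for small $\eta$ and $\epsilon$. □

## Discussion and Open Problems

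An algorithm that only moves the requested element forward can follow a free prediction almost exactly and still be robust. Giving up paid swaps raises the optimal deterministic robustness from order $1/\epsilon$ to $\tilde\Theta(1/\epsilon^2)$, and the randomized robustness from logarithmic to polynomial. As in ALS, the guarantees have no additive term, and our lower bounds do not address additive terms that depend on $n$. Several questions remain.

- What is the randomized exponent for general predictions? We have only placed it in $[5/4,3/2]$.
- Which of the logarithmic factors in the first two rows of the table are necessary?
- What is the best smoothness of a free online algorithm against a prediction that makes paid swaps?
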